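# The equivalence of complementary pivoting problems and bimatrix games with real data

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard reductions of path-following problems to bimatrix games use the encoding length of the data. Real data have no encoding length, and no efficiently computable substitute is known. We show that none is needed. Consider the problem of finding another end in a directed graph of paths and cycles whose arcs are computed from signs of determinants of the data. Over any ordered field, this problem reduces in strongly polynomial time to finding one exact Nash equilibrium of one bimatrix game, and conversely. As consequences, a single bimatrix game suffices to find a solution or a secondary ray of a real linear complementarity problem, and to find a proper equilibrium of a real bimatrix game.

**Keywords** Bimatrix games · Linear complementarity · Strongly polynomial reductions · PPAD · Lemke's method · Proper equilibrium

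## 1 Introduction

Dantzig (1951) proposed to solve a linear program by solving one zero-sum game. Adler (2013) settled the case that Dantzig had left open, and in doing so isolated a difficulty that is specific to real data. Mixed strategies are bounded, so a reduction to a single game seems to require a bound on the solution, and hence a positive lower bound on the nonzero subdeterminants of the data. For rational data, the encoding length supplies one. For real data, no strongly polynomial way to compute one is known (Adler 2013; see also Megiddo 1990). The later single-game reductions of Brooks and Reny (2023), von Stengel (2024), and Adler and von Stengel (2026) also use a priori bounds.

For linear programs there are ways around this. Adler (2013) handles real data with a sequence of games, and a recent preprint (OpenAI 2026) reports a strongly polynomial algorithm for linear programming itself. Neither applies to games that are not zero-sum. Consider the linear complementarity problem

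$$w=Mz+q,\qquad w,z\ge 0,\qquad z^{\top}w=0,\tag{1}$$

where $M$ is of order $m\ge2$. The method of Lemke (1965) follows a path of solutions of

$$w=Mz+q+ez_0,\qquad w,z,z_0\ge 0,\qquad z^{\top}w=0,\tag{2}$$

where $e$ is a vector of ones. A *secondary ray* is a half-line of solutions of (2) along which $z$ is not constant. The method solves the following problem:

$$\mathrm{LEM}(M,q):\qquad\text{Find a solution of (1) or a secondary ray.}$$

This resolves (1) for many classes of matrices. For example, there is no secondary ray if $M$ is a $P$-matrix, and if $M$ is copositive-plus, then a secondary ray yields a solution or a proof of infeasibility (Cottle et al. 1992).

A *solution* of the symmetric game with square payoff matrix $R$ is a probability vector $p$ such that $p_i>0$ only if $(Rp)_i$ is a largest component of $Rp$. The counterpart of Dantzig's game for (1) is

$$R_\varepsilon=-\begin{pmatrix}M+\varepsilon qe^{\top}&\varepsilon q\\0&0\end{pmatrix},\qquad\varepsilon>0.\tag{3}$$

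It expresses the classical device of imposing the bound $e^\top z\le1/\varepsilon$ (Eaves 1971). If $M$ is skew symmetric, then adding constants to the columns makes (3) a zero-sum game.

**Proposition 1** *Let $(p,t)$ be a solution of $R_\varepsilon$ with largest payoff $\pi$. Then $z=p/\varepsilon$ and $z_0=\pi/\varepsilon$ define a solution of (2). If $t>0$, then $z$ solves (1). If $t=0$, then $e^\top z=1/\varepsilon$.*

*Proof* The first $m$ payoffs are $-(Mp+\varepsilon q)$ and the last is $0$, so $\pi\ge0$. The vector $w=(Mp+\varepsilon q+\pi e)/\varepsilon$ is nonnegative and vanishes on the support of $p$. If $t>0$, then $\pi=0$. If $t=0$, then $e^\top p=1$. □

The case $t=0$ yields a secondary ray when $1/\varepsilon$ exceeds the size of every basic solution. Otherwise it may be inconclusive, and so Adler's difficulty returns. For rational data, explicit reductions of complementarity problems to games were given by Adler and Verma (2013).

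The general theory has the same limitation. Bimatrix games are complete for the class PPAD of directed path-following problems (Papadimitriou 1994; Daskalakis et al. 2009; Chen et al. 2009). However, these reductions compile the digits of the data into Boolean circuits. The dimensions of the game grow with the encoding length, and real data are not admitted at all. The same holds for the reduction of proper equilibria to Nash equilibria that follows from the PPAD membership proved by Sørensen (2012).

In this paper we prove a completeness theorem for bimatrix games that uses no bound on the subdeterminants and is valid for real data.

## 2 Problem setup, and summary of the results

Throughout, $F$ is an ordered field, the main case being $F=\mathbb R$. Algorithms use field operations and comparisons. A reduction is *strongly polynomial* if its number of steps is polynomial in the dimensions of the instance and if, on rational input, its numbers have encoding length polynomial in that of the input and of the solver's answers. As in Adler (2013), a *Karp-type* reduction calls the solver once, and a *Cook-type* reduction may call it repeatedly. The solver may return any exact answer.

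Symmetric games and bimatrix games are interchangeable. In every Nash equilibrium of the bimatrix game $(R,I)$, the column player's strategy is a solution of $R$ (McLennan and Tourky 2010). Conversely, make the entries of a bimatrix game $(A,B)$ positive by adding a constant. Then every solution $(x,y)$ of $\left(\begin{smallmatrix}0&A\\B^\top&0\end{smallmatrix}\right)$ has $x,y\ne0$, and normalizing $x$ and $y$ gives a Nash equilibrium.

We now define path following with *data* $a=(a_1,\dots,a_N)\in F^N$. A *sign gate* of order $r$ has $2Nr^2$ input bits. They specify an $r\times r$ matrix, each entry of which is a sum

$$\sum_{j=1}^N(b_j^+-b_j^-)\,a_j\tag{4}$$

with its own $2N$ bits. The gate has two output bits, which tell whether the determinant is positive and whether it is negative. By Cramer's rule, such gates can test feasibility of a basis and perform a pivot step.

Let $S,P:\{0,1\}^n\to\{0,1\}^n$ be Boolean circuits that may contain sign gates. They define a graph on the vertices $0,\dots,2^n-1$, with an arc from $i$ to $j$ when $i\neq j$, $S(i)=j$ and $P(j)=i$. The instance is *valid* if vertex $0$ has an outgoing arc and no incoming arc. An *end* is a vertex other than $0$ that is incident with exactly one arc. Every valid instance has an end. The end-of-line problem is:

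$$\mathrm{EOL}(S,P,a):\qquad\text{Given a valid instance, find an end.}$$

Its dimensions are $N$ and the number of wires of the circuits. Without sign gates, this is the problem that defines PPAD. Dividing $a$ by a positive number does not change the graph, so we may assume $a\in[-1,1]^N$.

Our main result is the following.

**Theorem 2** *Given $S$, $P$ and $N$, one can construct in polynomial time a square matrix $R(a)$, each entry of which has the form $\alpha+\beta a_j$ with rational $\alpha,\beta$, with the following property. For every ordered field $F$, every $a\in[-1,1]^N$ for which the instance is valid, and every solution $p$ of $R(a)$, an end can be computed in polynomial time from the support of $p$.*

Thus the game is a fixed template into which the data are substituted, as Dantzig's game is, and it has no inconclusive solutions.

**Theorem 3** *Over any ordered field, the following problems are equivalent under strongly polynomial Karp-type reductions:*

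(a) *the end-of-line problem with sign gates;*

(b) *finding a solution or a secondary ray of a linear complementarity problem;*

(c) *finding a Nash equilibrium of a bimatrix game.*

*Over $\mathbb R$ they are also equivalent to:*

(d) *finding a proper equilibrium of a bimatrix game.*

The game of Theorem 2 is large. If several calls are allowed, then the small game (3) is enough for problem (b).

**Theorem 4** *There is a strongly polynomial Cook-type reduction that solves $\mathrm{LEM}(M,q)$ by solving $R_\varepsilon$ for $O(m^2\log m)$ values of $\varepsilon$.*

These results concern exact equilibria, and paths that depend on the data through signs of determinants. We make no claim for successor rules computed by arbitrary polynomial-time real machines, which can form polynomials of exponential degree. Nor do we compute a lower bound on all nonzero subdeterminants.

Instead, we guess a threshold below which determinants are to be treated as zero. A wrong guess exposes a small nonzero determinant, whose square gives the next guess. Lemma 5 shows that this can happen only polynomially often. The main construction places all the guesses in one game, in such a way that the arbitrary behavior of the players at ties cannot corrupt them.

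Theorems 2 and 4 are proved in Sect. 3, and Theorem 3 in Sect. 4. We write $x^+=\max(x,0)$, and $[E]$ for the truth value, $0$ or $1$, of a statement $E$.

## 3 Reduction of path-following problems to games

For $N,r\ge2$, let $\mathcal F(N,r)$ be the set of integer polynomials in $N$ variables that have degree at most $r$ and whose coefficients have absolute values summing to at most $(rN)^r$. It contains every determinant tested by a sign gate of order at most $r$. Put

$$K(N,r)=16N\lceil\log_2(rN)\rceil .$$

**Lemma 5** *Let $a\in F^N$ and $K=K(N,r)$. There are no $f_1,\dots,f_K\in\mathcal F(N,r)$ such that*

$$0<|f_1(a)|\le\tfrac12,\qquad 0<|f_{k+1}(a)|\le f_k(a)^2\quad(1\le k<K).$$

*Proof* Suppose there are. By induction, $|f_k(a)|\le\frac12|f_1(a)\cdots f_{k-1}(a)|$ for all $k$. For $0\le t<2^K$, let $g_t$ be the product of those $f_k$ for which the $k$th least significant bit of $t$ is $1$. Passing from $t$ to $t+1$ replaces a factor $f_1\cdots f_{k-1}$ by $f_k$, so

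$$0<|g_{t+1}(a)|\le\tfrac12|g_t(a)|.$$

Each $|g_t(a)|$ therefore exceeds the sum of all later ones. Hence the $2^{2^K}$ subset sums of the $g_t$ take different values at $a$, and are different polynomials.

Each subset sum has degree at most $Kr$, so it is determined by $(Kr+1)^N$ coefficients. These are integers of absolute value at most $(1+(rN)^r)^K\le2^{Kr^2N}$, so each has at most $2^{2Kr^2N}$ possible values. It follows that

$$2^K\le2Kr^2N(Kr+1)^N\le(2KrN)^{2N}.$$

With $\lambda=\lceil\log_2(rN)\rceil\ge2$, we have $2KrN\le2^{5+3\lambda}\le2^{6\lambda}$. Thus $K\le12N\lambda$, a contradiction. □

The principle behind Lemma 5 is not new. The lemma is a quantitative form of the fact that the rank of a valuation is bounded by a transcendence degree (Abhyankar 1956), and its proof is the pigeonhole argument of Siegel's lemma. A polynomial bound on the number of new scales also appears in the algorithm of OpenAI (2026), as described in arXiv:2612.09645.

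### 3.1 Karp-type reduction

We proceed in three steps. We show that a game can execute a piecewise linear program exactly, we embed the graph in a square, and we simulate the sign gates. The first two steps adapt known techniques, for which we give complete proofs because they must work for arbitrary data.

A *network* with data $a\in[-1,1]^N$ is a straight-line program. Each line is an input with a value in $[0,1]$, the constant $1$, or one of

$$x+y,\qquad x-y,\qquad x/2,\qquad a_jx,\qquad x^+,\qquad H(x),$$

where $x$ and $y$ are earlier lines. Here $H(x)=1$ for $x>0$ and $H(x)=0$ for $x<0$, while each occurrence of $H(0)$ may take any value in $[0,1]$. Maxima, minima, absolute values and multiples by dyadic rationals can be expressed by these instructions.

To each input is assigned a line, called its *drive*. A *rest state* is an execution in which every input with positive drive equals $1$ and every input with negative drive equals $0$. For rational data, exact simulations of such programs appear in Etessami and Yannakakis (2010), Mehta (2018) and Filos-Ratsikas et al. (2024).

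**Proposition 6** *From a network with $s\ge2$ lines one can construct, in polynomial time and without knowing $a$, a symmetric game of order $3s$ with payoffs of the form $\alpha+\beta a_j$, every solution of which gives a rest state. The support of the solution shows which lines of type $x^+$ or $H(x)$ have value zero.*

*Proof* All values in all executions lie in $[-B,B]$, where $B=2^s$. Give each line $g$ a variable $z_g\in[0,1]$. Let its value $x_g$ be $z_g$ for inputs and $H$-lines, $Bz_g$ for positive parts, and $B(2z_g-1)$ for the other lines, which we call linear. Define an affine function $\ell_g(z)$ as follows:

- for an input, it is the value of the drive;
- for an $H$-line, it is the value of the argument;
- for a positive part, it is the value of the argument minus $x_g$;
- for a linear line, it is the result of the instruction minus $x_g$.

Suppose that, for all $g$,

$$\ell_g(z)>0\ \Rightarrow\ z_g=1,\qquad\ell_g(z)<0\ \Rightarrow\ z_g=0.\tag{5}$$

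Then the $x_g$ form a rest state, by induction along the program. Indeed, for a linear line the result lies in $[-B,B]$, so (5) forces $\ell_g=0$. For a positive part, $\ell_g>0$ is impossible for the same reason, and $\ell_g<0$ means that $x_g=0$ and the argument is negative. For inputs and $H$-lines, (5) is the required condition.

Write $\ell_g(z)=c_g+\sum_hc_{gh}z_h$. The coefficients have absolute value at most $4B$, and those of a given $\ell_g$ involve at most one $a_j$. The game has strategies $(g,0)$, $(g,1)$ and $(g,*)$, with probabilities $p_{g0}$, $p_{g1}$ and $y_g$. Put $X_g=p_{g0}+p_{g1}$, $X=\sum X_g$, $Y=\sum y_g$ and $\kappa=1/(16Bs^3)$. The rows of the payoff matrix are the linear forms

$$\begin{aligned}(g,*):&\quad X_g,\\ (g,0):&\quad Y-y_g,\\ (g,1):&\quad Y-y_g+\kappa\Big(c_gX+s\sum_hc_{gh}p_{h1}\Big).\end{aligned}$$

The term with $\kappa$ has absolute value at most $\eta=X/(2s^2)$.

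Consider a solution with largest payoff $\pi$. If $X=0$, then the strategies in use earn $0$ while some $(g,0)$ earns more. So $X>0$, and $\pi\ge\max_gX_g\ge X/s$.

Suppose $X_h<\pi$ for some $h$. Then $y_h=0$, and the payoff of $(h,0)$ gives $\pi\ge Y$. If $y_g>0$, then $X_g=\pi>0$, so $(g,0)$ or $(g,1)$ is in use. This gives $\pi\le Y-y_g+\eta$, and hence $y_g\le\eta$. Thus $Y\le(s-1)\eta$. Since $X>0$, we obtain $\pi\le Y+\eta\le s\eta<X/s$, a contradiction.

Hence $X_g=X/s$ for all $g$. Put $z_g=sp_{g1}/X$. The payoff of $(g,1)$ exceeds that of $(g,0)$ by $\kappa X\ell_g(z)$, which gives (5). Finally, $z_g=0$ if and only if $p_{g1}=0$. □

Next, fix a valid instance of EOL. Put $L=2^n$, and let $\Gamma$ be the set of points of $[0,L)^2$ whose coordinates are multiples of $1/64$. Distances are taken in the maximum norm. The next lemma is a variant of the planar embedding of Chen and Deng (2009).

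**Lemma 7** *From $S$ and $P$ one can construct in polynomial time a circuit with sign gates that computes a map $c:\Gamma\to\{-1,1\}^2$ such that every $v\in[0,L]^2$ satisfies at least one of the following.*

(i) *$|v_2-(i+1)|\le1/64$ for some end $i$.*

(ii) *There are $\nu\in\{1,2\}$ and $\gamma\in\{-1,1\}$ such that $c_\nu=\gamma$ at all points of $\Gamma$ within distance $1/64$ of $v$. Moreover, $v_\nu<L$ if $\gamma=1$, and $v_\nu>0$ if $\gamma=-1$.*

*Proof* Let $\sigma(i)$ be the head of the arc leaving $i$, or $i$ if there is none. Let $\rho(j)$ be the tail of the arc entering $j$, or $j$ if there is none, except that $\rho(0)=-1$. Then

$$[\sigma(i)=j]=[\rho(j)=i]\qquad\text{unless $i=j$ and $i$ is an end.}\tag{6}$$

Put $V(j,i)=[\rho(j)<i]-[j<i]$ and $W(j,i)=[\sigma(i)<j]-[i<j]$. At the point $(j+x,i+y)$ of the cell $[j,j+1]\times[i,i+1]$, define a phase modulo $1$ by

$$\begin{aligned}\psi={}&-\tfrac38+xV(j,i)+yW(j,i)+xy\big([\sigma(i)=j]-[i=j]\big)\\&+\tfrac12[i=j=0](1-x)(1-y).\end{aligned}$$

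On the right side of the cell, $\psi\equiv-\frac38+yW(j+1,i)$. On its top side, (6) gives $\psi\equiv-\frac38+xV(j,i+1)$, unless $i=j$ is an end. So the formulas of adjacent cells agree, except on the segments $[i,i+1]\times\{i+1\}$ where $i$ is an end. Off these segments, the boundary of the square has

$$\psi\in[-\tfrac38,\tfrac18]\ \text{ on the left side},\qquad\psi\in[\tfrac18,\tfrac58]\ \text{ on the bottom side},$$

with $\psi=\frac18$ at the origin, and $\psi\equiv-\frac38$ on the other two sides.

At a point of $\Gamma$, use the cell for which $0\le x,y<1$, and reduce $\psi$ to $[0,1)$. Let $c_1=1$ exactly when $\psi<\frac14$ or $\psi>\frac34$, and let $c_2=1$ exactly when $\psi<\frac12$. This takes four evaluations of $S$ or $P$, and arithmetic on numbers with $O(n)$ bits.

Suppose that (i) fails. Give east, north, west and south the phases $0,\frac14,\frac12,\frac34$. Some compass direction is within $\frac18$ of $\psi(v)$ and does not point out of the square at $v$. In the interior, take the nearest one. At the origin, take east. Elsewhere on the left side, take south or east, and elsewhere on the bottom side, take north or west. At the remaining boundary points, take south.

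No exceptional segment comes within distance $1/64$ of $v$, and in each cell $\psi$ has slope at most $3$ in absolute value in each coordinate. So within that distance, $\psi$ differs from $\psi(v)$ by at most $6/64<\frac18$, and from the chosen direction by less than $\frac14$. This gives (ii), with $\nu$ and $\gamma$ the axis and the sign of that direction. □

A sign gate cannot be simulated by $H$ alone, since $H(0)$ is arbitrary. We therefore compare the determinant with a threshold, and let the gate report when the threshold is too coarse. The report must remain reliable when the inputs of the gate are not Boolean.

We use the following result of Mahajan and Vinay (1997):

> **(D)** One can construct, in time polynomial in $r$, an acyclic digraph with a source and a sink, whose arcs are labeled by $\pm1$ or by signed entries of an $r\times r$ matrix, such that the determinant is the sum over all source–sink paths of the product of the labels.

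By subdividing arcs, we may assume that there are no parallel arcs.

**Lemma 8** *For a sign gate of order at most $r$, one can construct in polynomial time a sequence of network instructions that takes a threshold $\delta$ and a value in $[0,1]$ for each input bit, and produces two outputs in $[0,1]$ and a report $\theta\ge0$. If $\delta>0$, then every execution satisfies the following.*

(a) *If $\theta>0$, then some $f\in\mathcal F(N,r)$ satisfies $0<|f(a)|<2\delta$ and $2\theta\le f(a)^2$.*

(b) *If $\theta=0$ and all input values are $0$ or $1$, then the outputs are those of the sign gate.*

*Proof* For each input value $b$, compute $\hat b=\min\{1,(4b-\frac32)^+\}$. Let $\mu$ be the minimum of $|8b-4|-1$ over all inputs. If $\mu>0$, then every $\hat b$ is $0$ or $1$. If every $b$ is $0$ or $1$, then $\hat b=b$ and $\mu=3$.

Propagating a value $\xi$ from the source through the digraph of (D) produces $\xi$ times the determinant. This needs additions, subtractions and multiplications by entries of the form (4). Such a multiplication is a signed sum of terms $\hat b\cdot(a_jx)$. We compute $\hat b\cdot y$ as

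$$\max\{-C\hat b,\ \min\{y,C\hat b\}\},$$

which is correct when $\hat b\in\{0,1\}$ and $|y|\le C$. Propagate $\xi=1$ to obtain $D$, and then $\xi=D$ to obtain $D'$. If the digraph has $t$ arcs, let $C$ be the least power of two that is at least $(2N)^{2t}$. It has polynomial length and bounds all values in both exact propagations. So whenever all $\hat b$ are Boolean, $D$ is the determinant that they specify, and $D'=D^2$.

The outputs are $H(D-\delta)$ and $H(-D-\delta)$, and the report is

$$\theta=\big(\min\{\mu,\ 2\delta-|D|,\ D'/2\}\big)^+ .$$

If $\theta>0$, then $\mu>0$, so $D$ is a true determinant and (a) follows. Under the assumptions of (b), $D$ is the determinant tested by the gate, and either $D=0$ or $|D|\ge2\delta$. In both cases the arguments of $H$ are nonzero and the outputs are correct. □

*Proof of Theorem 2* We may assume $N\ge2$. Let $r\ge2$ bound the orders of the sign gates, and let $K=K(N,r)$. We build a network with $K$ stages. Stage $k$ receives a threshold $\delta_k$, where $\delta_1=\frac14$, and produces $\delta_{k+1}$.

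Binary digits are extracted as follows. Given $\xi\ge0$, for $t=d-1,\dots,0$ put $\beta_t=H(\xi-2^t)$ and replace $\xi$ by $\xi-2^t\beta_t$. If the original $\xi$ is not an integer, then no argument of $H$ is zero, and the $\beta_t$ are the digits of $\min\{\lfloor\xi\rfloor,2^d-1\}$.

Stage $k$ has its own inputs $u=(u_1,u_2)$, and sets $v=Lu$. Following the sampling idea of Daskalakis et al. (2009), it carries out two steps for each $\lambda=0,\dots,4$:

1. It extracts $n+6$ digits from each of $64v_1+\lambda/8$ and $64v_2+\lambda/8$, and reads them as a point of $\Gamma$.
2. It evaluates the circuit of Lemma 7 on these digits. Boolean gates are simulated by $\min$, $\max$ and $1-x$, and sign gates by Lemma 8 with threshold $\delta_k$. Each output bit $b$ is converted to $2b-1\in[-1,1]$.

The drive of $u_\nu$ is the sum of the five values obtained for $c_\nu$. The threshold $\delta_{k+1}$ is the maximum of $0$ and all reports of the stage, computed on a line of type $x^+$. Finally, the stage extracts $n$ digits from $(v_2-\frac12)^+$, which we call its *answer*.

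The network has polynomial size and is constructed without reference to the values of $a$. Let $R(a)$ be its game from Proposition 6, and consider the rest state given by any solution.

Suppose that $\delta_2,\dots,\delta_{K+1}$ are all positive. Applying Lemma 8(a) to the largest report of stage $k$ gives $f_k\in\mathcal F(N,r)$ with

$$0<|f_k(a)|<2\delta_k,\qquad2\delta_{k+1}\le f_k(a)^2\qquad(k=1,\dots,K).$$

This contradicts Lemma 5. So there is a first $k\le K$ with $\delta_{k+1}=0$. In that stage the threshold is positive and every report is zero.

For each coordinate $\nu$ in stage $k$, at most one $\lambda$ makes $64v_\nu+\lambda/8$ an integer. Hence at least three of the five samples produce exact digits, and these describe points of $\Gamma$ within distance $1/64$ of $v$. By Lemma 8(b) and induction along the circuit, these samples compute $c$ correctly.

Suppose that $v$ satisfies (ii) of Lemma 7. Then $\gamma$ times the drive of $u_\nu$ is at least $3-2>0$. In a rest state, this forces $v_\nu=L$ if $\gamma=1$ and $v_\nu=0$ if $\gamma=-1$, contrary to (ii).

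So (i) holds for some end $i$. Then $i<v_2-\frac12<i+1$, and the answer of stage $k$ is $i$. By Proposition 6, both $k$ and the digits of the answer can be read from the support of the solution. □

### 3.2 Cook-type reduction

*Proof of Theorem 4* Divide $M$ and $q$ by a common positive number so that their entries lie in $[-1,1]$. This only rescales $w$ and $z_0$. Write the equation in (2) as $Ty=q$, with $T=(I,-M,-e)$ and $y=(w,z,z_0)$. Put $\Lambda=(m+1)!$ and $\varepsilon=1/(2\Lambda)$, and proceed as follows.

(i) Solve $R_\varepsilon$. By Proposition 1, either (1) is solved and we stop, or we obtain a solution $y$ of (2) with $e^\top z=1/\varepsilon$.

(ii) While the columns of $T$ in the support of $y$ are dependent, compute from these columns a vector $\tau\ne0$, supported on them, with $T\tau=0$ and $e^\top\tau\ge0$. If $\tau\ge0$, output the half-line from $y$ in direction $\tau$ and stop. Otherwise move $y$ along $\tau$ until another coordinate vanishes.

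(iii) The columns in the support of $y$ are now independent. Let $\Delta$ be a nonzero maximal minor of these columns. Replace $\varepsilon$ by $\Delta^2/\Lambda$ and go to (i).

Supports only shrink in step (ii), so complementarity is preserved. A half-line found there is a secondary ray. Otherwise $\tau$ would be a positive multiple of $(e,0,1)$, and the point from step (i) would have $w>0$, although its $z$ is nonzero.

Step (ii) does not decrease $e^\top y$. So in step (iii), Cramer's rule gives $1/\varepsilon\le e^\top y\le\Lambda/|\Delta|$. The successive minors therefore satisfy $0<|\Delta_1|\le\frac12$ and $0<|\Delta_{k+1}|\le\Delta_k^2$. As polynomials in the entries of $M$, they belong to $\mathcal F(m^2,m)$. By Lemma 5, at most $K(m^2,m)=O(m^2\log m)$ games are solved.

Each round needs $O(m)$ Gaussian eliminations on submatrices of $T$. For rational data, every $\varepsilon$ and every $\tau$ has polynomial encoding length, and each move in (ii) adds only a polynomial amount to the length of $y$ written over a common denominator. □

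## 4 From Nash equilibria to Lemke's problem and proper equilibria

To apply Theorem 2, we express problems (b) and (d) as instances of EOL. Both use symbolic perturbations. Order the field $F(\varepsilon)$ by giving a polynomial the sign of its lowest nonzero coefficient.

**Lemma 9** *An instance of EOL over $F(\varepsilon)$ whose data are polynomials in $\varepsilon$, given by their lists of coefficients, can be converted in polynomial time to an instance over $F$ with the same graph. The new data are these coefficients and the number $1$.*

*Proof* Let the data have degree at most $d$, and consider a sign gate of order $r$. Replace each node of the digraph in (D) by copies numbered $0,\dots,rd$. Replace each arc by arcs from copy $k$ to copy $k+l$, labeled with the coefficient of $\varepsilon^l$ in the old label. The coefficient of $\varepsilon^k$ in the determinant is then the path sum from copy $0$ of the source to copy $k$ of the sink.

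As in Valiant (1979), a path sum is itself a determinant up to a known sign. Indeed, if $Q$ is the matrix of arc labels, then the path sum is an entry of $(I-Q)^{-1}$, and $\det(I-Q)=1$. The entries of $I-Q$ have the form (4) in the new data, with bits that are constants or inputs of the old gate. So sign gates over $F$ give the signs of all $rd+1$ coefficients, and a Boolean circuit selects the first nonzero one. □

The next proof uses the orientation of complementary paths due to Todd (1976) and Eaves and Scarf (1976).

**Proposition 10** *If $q\not\ge0$, then $\mathrm{LEM}(M,q)$ has a strongly polynomial Karp-type reduction to an instance of EOL whose circuits depend only on $m$, and whose data are $0$, $1$ and the entries of $M$ and $q$.*

*Proof* Replace $q$ by $\tilde q=q+(\varepsilon,\dots,\varepsilon^m)^\top$ and work over $F(\varepsilon)$. No nonzero linear form with coefficients in $F$ vanishes at $\tilde q$. Hence, in any solution of the perturbed system (2), the columns of the positive variables have rank $m$.

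For $E\subseteq\{1,\dots,m\}$, let $Z_E$ be the set of solutions with $w_i=0$ for $i\in E$ and $z_i=0$ for $i\notin E$. This leaves $m+1$ variables. By the rank condition, a nonempty $Z_E$ is a proper segment or a half-line. At each endpoint exactly one of these variables vanishes, and the other $m$ columns are independent.

Use the coordinates $x_0=z_0$ and $x_i=w_i-z_i$. On $Z_E$ the equation reads $C_Ex=\tilde q$. Column $0$ of $C_E$ is $-e$, and column $i$ is the $i$th column of $M$ if $i\in E$, and the $i$th unit vector otherwise. Direct $Z_E$ along the kernel vector $\tau$ given by

$$\tau_j=(-1)^{j+1}\det(C_E\text{ without column }j).$$

An endpoint of $Z_E$ with $x_j=0$, $j\ge1$, is also an endpoint of $Z_{E'}$, where $E'$ differs from $E$ in the element $j$. The number $\tau_j$ is nonzero and is the same for $E$ and $E'$. Since $x_j\ge0$ on one of the two sets and $x_j\le0$ on the other, one is directed toward the common endpoint and the other away from it. Draw an arc from the index set of the former to that of the latter.

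In the resulting graph on the subsets of $\{1,\dots,m\}$, each vertex has at most one incoming and one outgoing arc. By Cramer's rule, these arcs are determined by the signs of the $m\times m$ minors of $(C_E,\tilde q)$. This gives circuits $S$ and $P$ of polynomial size. Since $q\not\ge0$, the set $Z_\emptyset$ is a half-line whose endpoint has $z_0>0$. It is directed toward that endpoint, because $\tau_0=-1$. So the instance is valid.

If $E$ is an end, then either $Z_E$ has an endpoint with $z_0=0$, or it is a half-line. Endpoints are polynomials in $\varepsilon$, and directions do not depend on $\varepsilon$. Setting $\varepsilon=0$ gives a solution of (1) in the first case, and a half-line of solutions of (2) in the second. If $z$ were constant on this half-line, then all the $w_i$ would increase along it, which forces $E=\emptyset$. So it is a secondary ray.

Lemma 9 converts the instance to one over $F$. □

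A symmetric game $R$ is a special case of problem (b). Choose $c$ so that $C=cee^\top-R$ has positive entries. Then $\mathrm{LEM}(C,-e)$ has no secondary ray, since a direction with $z'\neq0$ would have $w'=Cz'+ez_0'>0$, contrary to complementarity. A solution $z$ is nonzero, and $z/e^\top z$ is a solution of $R$.

We turn to proper equilibria (Myerson 1978). A pair $(x,y)$ of completely mixed strategies of $(A,B)$ is *$\varepsilon$-proper* if $(Ay)_i<(Ay)_j$ implies $x_i\le\varepsilon x_j$, and likewise for the column player. A *proper equilibrium* is a limit of such pairs as $\varepsilon\to0$. It is in particular a perfect equilibrium and a Nash equilibrium.

**Proposition 11** *Finding a proper equilibrium of a real bimatrix game has a strongly polynomial Karp-type reduction to EOL.*

*Proof* Scale the payoffs into $[-1,1]$. We form a network over $\mathbb R(\varepsilon)$ whose data are the payoffs and $\varepsilon$, and whose inputs are unnormalized strategies $x$ and $y$. Compute $U=Ay$. For each row $i$, start with $\xi=1$ and, for each $l\ne i$ in turn, replace $\xi$ by

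$$\max\{\varepsilon\xi,\ \min\{\xi,H(U_i-U_l)\}\}.$$

The drive of $x_i$ is the final $\xi$ minus $x_i$. Treat the column player in the same way.

In a rest state these drives vanish, since $0<\xi\le1$. Thus $x_i=\prod_{l\ne i}\phi_{il}$, where $\phi_{il}\in[\varepsilon,1]$ equals $1$ if $U_l<U_i$ and equals $\varepsilon$ if $U_l>U_i$. Suppose $U_i<U_j$. Then $\phi_{ij}=\varepsilon$ and $\phi_{ji}=1$. For every other $l$, we have $U_l>U_i$ or $U_l<U_j$, and so $\phi_{il}\le\phi_{jl}$. Hence $x_i\le\varepsilon x_j$. After normalization, every rest state is therefore $\varepsilon$-proper.

Proposition 6 turns the network into a game $R$ whose payoffs are smaller than $2$ and have degree at most one in $\varepsilon$. Apply Proposition 10 to $\mathrm{LEM}(2ee^\top-R,-e)$ over the ground field $\mathbb R(\varepsilon)$, with a fresh perturbation symbol. Then remove $\varepsilon$ by Lemma 9. The result is an instance of EOL over $\mathbb R$.

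An end specifies a basis of a solution of this complementarity problem. By Cramer's rule and (D), we compute the corresponding normalized pair $(x,y)$ in strongly polynomial time, as quotients of polynomials in $\varepsilon$. The finitely many signs that make it $\varepsilon$-proper are the same for all sufficiently small real $\varepsilon>0$. Its limit, which is read from the lowest-order coefficients, is a proper equilibrium. □

*Proof of Theorem 3* Problem (a) reduces to (c) by rescaling the data and applying Theorem 2. Problem (c) reduces to a symmetric game, and hence to (b), as shown above. Problem (b) is solved by $z=0$ if $q\ge0$, and otherwise reduces to (a) by Proposition 10. Finally, (d) reduces to (a) by Proposition 11, and every answer to (d) is an answer to (c). □

*Remark* For payoffs in $[-1,1]$, the data produced in Proposition 11 are affine in the payoffs and bounded by a constant. So for each size of $(A,B)$ there is one game of polynomial size, depending affinely on $(A,B)$, every Nash equilibrium of which determines a proper equilibrium of $(A,B)$. This is so although Nash equilibria are preserved under limits of games and proper equilibria are not. The decoding can jump, because the first vanishing threshold can occur at an earlier stage in the limit.
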